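# CAUSAL IRRELEVANCE WITHOUT MAXIMUM ENTROPY

Claude

*Autonomous unpublished manuscript*

Suppose an agent knows a causal graph and the probability of each variable conditional on its direct causes. Why should she adopt the product of these probabilities as her belief function? [Williamson 2001] derives this conclusion from two premises. The first is causal irrelevance: discovering variables that are not causes of the old ones leaves her beliefs about the old ones unchanged. The second is that she maximises Shannon entropy. In this paper I show that the second premise can be replaced by weaker ones, which mention neither entropy nor probabilistic independence.

Let the agent use any process for selecting a probability function from those that satisfy her constraints. I assume that the process ignores the names of states, that it handles cases of known probability separately, and that it satisfies a differentiability condition on two-variable problems. The main result, in §4, is that if such a process can respect causal irrelevance on all finite networks, then it selects the Bayesian network distribution on every one of them. The process need not optimise anything.

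Differentiability cannot be replaced by continuity. In §5 I construct a second way of forming beliefs, under which causally unrelated variables can be correlated. If differentiability is exchanged for continuity together with obstinacy, a property of every optimising process, then this is the only alternative. It follows that Shannon's is the only Rényi entropy of finite positive order that is compatible with causal irrelevance.

These results assume no order in which the agent learns of her variables. In §6 I show that if she applies her process one variable at a time, and the causal order she chooses makes no difference, then insensitivity to names is enough by itself.

I begin with the background in §1, the principles in §2, and two lemmas in §3.

## 1 BAYESIAN NETWORKS

A *network* $B$ consists of a directed acyclic graph on finitely many variables, each with finitely many values, and a probability specification. The specification gives a distribution $s_X(\cdot\mid d)$ for each variable $X$ and each state $d$ of its parents. Zero probabilities are allowed. A probability function $q$ *satisfies* the specification if $q(d,x)=q(d)s_X(x\mid d)$ throughout. No independence is presupposed.

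A *root* is a variable without parents and a *sink* is one without children. A set $A$ of variables is *ancestral* if it contains the parents of its members, in which case it carries a subnetwork $B|A$.

A *rule* $R$ assigns to every network $B$ a probability function $R(B)$ satisfying its specification. The *Bayesian network rule* assigns the product $\prod_X s_X(x\mid d)$. Williamson's first premise is a condition on rules:

- **causal irrelevance:** for every $B$ and every ancestral $A$, the marginal of $R(B)$ on $A$ is $R(B|A)$.

His theorem says that maximising entropy subject to the specification and causal irrelevance yields the Bayesian network rule.¹ Some such condition is needed, since unrestricted entropy maximisation lets knowledge of an effect alter beliefs about its causes [Hunter 1989]. The closely related sequential method of [Lukasiewicz 2000] also recovers the Bayesian network, and extends to imprecise specifications. [Janzing 2021] derives sequential maximisation for a cause and its effect from a causal principle of insufficient reason. These accounts are all concerned with Shannon entropy.

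This leaves a worry about circularity. The best known axiomatic justifications of maximum entropy, [Shore & Johnson 1980] and [Paris & Vencovská 1990], themselves contain an independence axiom. On a weak reading of that axiom the Rényi entropies are admitted too [Uffink 1995], and [Jizba & Korbel 2026] trace their exclusion to the demand that two given marginals be completed to their product. But that demand is already the Bayesian network rule for a graph with two roots.

One can avoid assuming it by imposing invariance instead. [Bloch & Fritz 2026] prove that the product is the only way of combining marginals that commutes with all maps between sets of values, and they prove the analogue for conditionally independent combinations. Their hypothesis requires the answer to be unaffected when values are merged. I shall make no such assumption.

¹ [Williamson 2001], §5.2.

## 2 INFERENCE PROCESSES

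### 2.1 Principles

Write $\Delta(I)$ for the set of probability distributions on a finite non-empty set $I$. A *constraint set* is a non-empty subset of some $\Delta(I)$ defined by linear equations. An *inference process* $N$ selects a member $N(K)$ of each constraint set $K$. Two principles will be in force until §6.

- **renaming:** $N(\sigma K)=\sigma N(K)$ for every bijection $\sigma$ between sets of states.
- **separation:** if $I$ is partitioned into $I_1,\dots,I_m$, each $K_i\subseteq\Delta(I_i)$ is a constraint set, and $t_1,\dots,t_m\ge0$ sum to 1, then $N(\sum_i t_iK_i)=\sum_i t_iN(K_i)$.

Separation concerns exclusive cases whose probabilities are known and whose internal constraints are unconnected. It says that each case may be treated on its own.²

Let $\Pi(a_1,\dots,a_k)$ be the set of joint distributions with marginals $a_1,\dots,a_k$. The *coupling* of $N$ is the function
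$$\kappa(a,b)=N(\Pi(a,b)).$$
I regard $\kappa(a,b)$ as a table with row sums $a$ and column sums $b$, and write $a\otimes b$ for the product table. The following principles will be used only where stated.

- **smoothness:** for each $I$, the probability of agreement $\sum_i\kappa(a,a)_{ii}$ is a differentiable function of $a$ on the strictly positive members of $\Delta(I)$.
- **continuity:** $\kappa(a,b)$ is a continuous function of $(a,b)$.
- **obstinacy:** if $K'\subseteq K$ are constraint sets and $N(K)\in K'$, then $N(K')=N(K)$.

Maximum entropy satisfies all five principles. Separation follows from the chain rule for entropy, and the coupling is $a\otimes b$ by subadditivity.

It is far from the only example. The Rényi process $N_\alpha$ maximises $\sum_i q_i^\alpha$ if $0<\alpha<1$, and minimises this sum if $1<\alpha<\infty$. It satisfies renaming and obstinacy, and it satisfies separation because the summands are homogeneous. It satisfies continuity because $\Pi(a,b)$ varies continuously and the optimum is unique. For $\alpha<1$ it is also smooth: positive marginals give a positive optimum, and the implicit function theorem applies. Renaming, separation and smoothness are moreover preserved under weighted averages of processes.

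² This is the subset independence axiom of [Shore & Johnson 1980]. I have renamed it to avoid confusion with probabilistic independence. It is stronger than the relativisation principle of [Paris 1994], since the answer within a case may not depend on the probability of that case. See the same book for renaming, obstinacy and continuity.

### 2.2 Causal Constraints

Given a rule $R$ and a network $B$, let $K_B$ be the set of functions that satisfy the specification of $B$ and have marginal $R(B|A)$ on every proper ancestral subset $A$. These are the constraints imposed by the specification and causal irrelevance. I say that $N$ *generates* $R$ if, for every $B$, the set $K_B$ is non-empty and
$$R(B)=N(K_B).$$
A generated rule satisfies causal irrelevance. By induction on the number of variables, $N$ generates at most one rule, and renaming makes that rule invariant under changes in the names of variables. In these terms Williamson's theorem is that maximum entropy generates the Bayesian network rule.

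A process may generate no rule at all. For instance $N_2$ makes two root events of probability $1/4$ mutually exclusive, so its constraints cannot be met on five such roots.

The first step is to reduce the equation $R(B)=N(K_B)$ to smaller problems.

**LOCALISATION**

*Let $N$ satisfy renaming and separation, let $R$ satisfy causal irrelevance, and put $q=R(B)$.*

*(i) Suppose $B$ has just one sink $X$, and let $U$ consist of the variables other than $X$ and its parents. Then $q=N(K_B)$ if and only if*
$$q(U,X\mid d)=\kappa\big(q(U\mid d),\,s_X(\cdot\mid d)\big)$$
*for every parent state $d$ of positive probability.*

*(ii) Suppose $B$ has sinks $X_1,\dots,X_k$ with $k\ge2$. For a state $w$ of the other variables with $q(w)>0$, let $K_w$ be the set of distributions on the sinks with the same $(k-1)$-variable marginals as $q(\cdot\mid w)$. Then $q=N(K_B)$ if and only if $q(\cdot\mid w)=N(K_w)$ for every such $w$. For $k=2$ this reads*
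$$q(X_1,X_2\mid w)=\kappa\big(q(X_1\mid w),\,q(X_2\mid w)\big).$$

**Proof.** Every proper ancestral set omits a sink. By causal irrelevance, the marginal constraints in $K_B$ therefore follow from those on the sets obtained by deleting a single sink.

In (i), fixing the marginal on the variables other than $X$ enforces every part of the specification except $s_X$. So $K_B$ is the sum over $d$ of the sets $q(d)\,\Pi(q(U\mid d),s_X(\cdot\mid d))$.

In (ii), each variable and its parents together omit some sink, so the marginal constraints enforce the whole specification. Thus $K_B=\sum_w q(w)K_w$.

In both cases the claim follows from separation, states of probability zero being given weight zero. ∎

## 3 COPIES OF A VARIABLE

Throughout this section $N$ satisfies renaming and separation and generates a rule $R$.

The central idea is as follows. If the agent correlates causally unrelated roots, she is treating them as evidence about a hidden parameter. Conditional on many of them the parameter is nearly known, so the remaining roots are nearly independent. Now introduce a common effect of the roots conditioned on. Localisation makes it equally correlated with every remaining root. Since one variable cannot be appreciably correlated with arbitrarily many nearly independent ones, this restricts the values the parameter can take.

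**THE HIDDEN PARAMETER**

*For each $a\in\Delta(I)$ there is a random element $\Theta$ of $\Delta(I)$ such that:*

*(i) $E\Theta=a$ and $\kappa(a,a)=E[\Theta\otimes\Theta]$;*

*(ii) for any function $b:\Delta(I)\to\Delta(J)$, almost surely $\Theta$ is the limit of a sequence of points $m$ along which*
$$g(m)=\kappa(m,b(m))-m\otimes b(m)$$
*tends to zero.*

**Proof.** Consider the networks consisting of roots $Z_1,\dots,Z_n$, each with distribution $a$. The functions that $R$ assigns to them are consistent by causal irrelevance and symmetric by renaming. They therefore define an infinite exchangeable sequence. By de Finetti's theorem there is a random distribution $\Theta$, conditional on which the $Z_l$ are independent with distribution $\Theta$.³ The joint distribution of $Z_1,Z_2$ is $\kappa(a,a)$, which gives (i).

For (ii), put $M_n=E[\Theta\mid Z_1,\dots,Z_n]$. The vector of relative frequencies in $Z_1,\dots,Z_n$ estimates $\Theta$ with mean squared error at most $1/n$, and the conditional expectation does at least as well. Hence
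$$E\|\Theta-M_n\|^2\le 1/n. \tag{1}$$

Form a network with roots $Z_1,\dots,Z_{n+L}$ and one further variable $Y$, whose parents are $Z_1,\dots,Z_n$ and whose specified distribution is $b(M_n)$. Specify $Y$ arbitrarily on parent states of probability zero. By causal irrelevance the roots keep their joint distribution.

For $n<l\le n+L$, the set $\{Z_1,\dots,Z_n,Z_l,Y\}$ is ancestral and its sinks are $Z_l$ and $Y$. Conditional on $Z_1,\dots,Z_n$, these have distributions $M_n$ and $b(M_n)$. Localisation gives
$$g(M_n)_{ij}=E\big[(1_{Z_l=i}-M_n(i))\,1_{Y=j}\ \big|\ Z_1,\dots,Z_n\big].$$
Average this over $l$, and let $F$ be the relative frequency of $i$ in $Z_{n+1},\dots,Z_{n+L}$. We obtain
$$E|g(M_n)_{ij}|\le E|F-M_n(i)|.$$
The right-hand side involves only the roots, so it may be evaluated in the exchangeable sequence. There it is at most
$$E|F-\Theta(i)|+E|\Theta(i)-M_n(i)|\le L^{-1/2}+n^{-1/2}.$$
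Letting $L\to\infty$ gives
$$E|g(M_n)_{ij}|\le n^{-1/2}. \tag{2}$$
As $n$ runs through the fourth powers, the bounds (1) and (2) are summable. Along these $n$, almost surely $M_n\to\Theta$ and $g(M_n)\to0$. ∎

The second lemma passes from pairs of variables to whole networks. Let $X$ be a sink of $B$, and let $B_n$ result from replacing $X$ by copies $X_1,\dots,X_n$ with the same parents and specification.

**INDEPENDENT COPIES**

*Suppose $X_1$ and $X_2$ are independent conditional on their parents under $R(B_2)$. Then $q=R(B)$ satisfies $q(w,x)=q(w)s_X(x\mid d)$ for every state $w$ of the variables other than $X$, where $d$ is the parent state in $w$.*

**Proof.** Fix $x$ and work with $R(B_n)$. Put $\xi_i=1_{X_i=x}-s_X(x\mid D)$, where $D$ is the state of the parents. By the hypothesis, causal irrelevance and renaming, $E[\xi_i\xi_j]=0$ for $i\ne j$. Causal irrelevance and renaming also give
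$$E[\xi_i1_w]=q(w,x)-q(w)s_X(x\mid d)$$
for every $i$. By the Cauchy–Schwarz inequality,
$$n\,|q(w,x)-q(w)s_X(x\mid d)|\le\Big(E\big[(\textstyle\sum_i\xi_i)^2\big]\Big)^{1/2}\le\sqrt n .$$
Now let $n\to\infty$. ∎

³ [de Finetti 1937]; see [Hewitt & Savage 1955] for general sets of values.

## 4 SMOOTH PROCESSES YIELD BAYESIAN NETWORKS

We can now remove entropy from Williamson's theorem.

**BAYESIAN NETWORKS FROM CAUSAL IRRELEVANCE**

*Let $N$ be any inference process satisfying renaming, separation and smoothness. If $N$ generates a rule, then that rule is the Bayesian network rule, and $\kappa(a,b)=a\otimes b$ for all $a$ and $b$.*

**Proof.** The plan is to show that any correlation between two copies of a root would put a corner in the probability of agreement. The lemma on independent copies then does the rest.

Fix $I$ with at least two members. Write $\Delta=\Delta(I)$, and $\Delta^\circ$ for its strictly positive members. Let $\Theta_a$ be the hidden parameter for $a$, and define
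$$v(a)=\sum_i\kappa(a,a)_{ii}-\|a\|^2=E\|\Theta_a-a\|^2\ \ge0 .$$
By smoothness $v$ is differentiable, and so continuous, on $\Delta^\circ$. Hence
$$O=\{a\in\Delta^\circ: v(a)>0\}$$
is open in $\Delta$.

Apply part (ii) of the hidden parameter lemma with $b(m)=m$. The trace of $g(m)$ is then $v(m)$. So, almost surely, either $\Theta_a\notin\Delta^\circ$ or $v(\Theta_a)=0$. In other words, for every $a$,
$$\Theta_a\notin O\quad\text{almost surely.} \tag{3}$$

Suppose $O$ is non-empty. It does not contain the uniform distribution $u$, because renaming makes $\kappa(u,u)$ uniform. As $\Delta^\circ$ is connected, $O$ has a boundary point $z\in\Delta^\circ$. Choose $c\in O$ with $\|c-z\|$ less than half the distance from $z$ to $\Delta\setminus\Delta^\circ$. Let $e$ be a point of the closed set $\Delta\setminus O$ nearest to $c$, and put $r=\|e-c\|>0$. Then $\|e-z\|\le2\|c-z\|$, so $e\in\Delta^\circ$ and $v(e)=0$.

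By (3), $\|\Theta_a-c\|\ge r$ almost surely. Since $\Theta_a$ has mean $a$,
$$v(a)=E\|\Theta_a-c\|^2-\|a-c\|^2\ \ge\ r^2-\|a-c\|^2 .$$
Taking $a=e+\varepsilon(c-e)$ with $0<\varepsilon<1$, we find
$$v(e+\varepsilon(c-e))\ge r^2(2\varepsilon-\varepsilon^2).$$
So the derivative of $v$ at $e$ in the direction $c-e$ is at least $2r^2$. But $e$ is an interior minimum of $v$, where the derivative vanishes. This contradiction shows that $O$ is empty.

Thus $\Theta_a=a$ almost surely, and $\kappa(a,a)=a\otimes a$, for every positive $a$. If $a$ has zero entries, separation lets us discard the zero rows and columns, and the same conclusion follows.

Next take a network of two roots with distributions $a$ and $b$. Two copies of the first root have joint distribution $\kappa(a,a)$, so they are independent. By the lemma on independent copies, $\kappa(a,b)=a\otimes b$.

Finally let $X$ be a sink of an arbitrary network $B$. Apply localisation (i) to the subnetwork formed by $X$ and its ancestors. Since $\kappa$ is the product, the distribution of $X$ conditional on its ancestors is $s_X(\cdot\mid d)$. Apply localisation (ii) to the network formed by these ancestors and two copies of $X$. The copies are independent conditional on the ancestors, each with distribution $s_X(\cdot\mid d)$, so they are independent conditional on the parents. By the lemma on independent copies, $R(B)$ is the product of $s_X$ and its marginal on the remaining variables. That marginal is the function assigned to the network without $X$, and induction on the number of variables completes the proof. ∎

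## 5 CONTINUOUS PROCESSES

The corner excluded in §4 really can occur. I shall first describe the rule that results, and then show that for obstinate, continuous processes it is the only exception.

### 5.1 The Nested Rule

Write $u_T$ for the uniform distribution on $T$. The *level sets* of a distribution $a$ are the non-empty sets $\{i:a_i\ge h\}$ with $h>0$. Every distribution has exactly one representation
$$a=\sum_l\lambda_lu_{T_l},\qquad \lambda_l>0,\quad T_1\subsetneq T_2\subsetneq\cdots,$$
for the $T_l$ must be its level sets, and the numbers $\lambda_l/|T_l|$ must be the successive gaps between its values, ending at zero. For $\omega\in[0,1]$ let $T_a(\omega)$ be the first $T_l$ with $\omega\le\lambda_1+\dots+\lambda_l$. Then $T_a(\omega)$ increases with $\omega$, and $a=\int_0^1u_{T_a(\omega)}\,d\omega$.

A *box* is a Cartesian product of sets of values. Call a joint distribution *nested* if its level sets are boxes, or equivalently if it is a mixture of uniform distributions on a chain of boxes. There is exactly one nested distribution with given marginals, namely
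$$\nu(a_1,\dots,a_k)=\int_0^1u_{T_{a_1}(\omega)}\otimes\dots\otimes u_{T_{a_k}(\omega)}\,d\omega .$$
To see uniqueness, let $q$ be nested. The $i$th sides of the boxes $T_q(\omega)$ increase with $\omega$, and the uniform distributions on them integrate to $a_i$. So they equal $T_{a_i}(\omega)$ for almost every $\omega$.⁴

For $0\le\theta\le\eta\le1/2$, the nested table with marginals $(\theta,1-\theta)$ and $(\eta,1-\eta)$ is
$$\begin{pmatrix}\theta/2&\theta/2\\ \eta-\theta/2&1-\eta-\theta/2\end{pmatrix}. \tag{4}$$
Every $2\times2$ problem reduces to this case by permuting rows or columns and transposing.

The coupling $\nu$ is continuous. Indeed, on each of the finitely many closed regions where the entries of each marginal have a fixed order, say $a_1\ge\dots\ge a_n\ge a_{n+1}=0$, the set of the first $l$ values receives the continuous weight $l(a_l-a_{l+1})$.

The *nested rule* is defined by a random construction. Draw a single $\omega$ uniformly from $[0,1]$, and generate the variables with parents before children. Suppose the ancestors of $X$ have been generated, with distribution $q$, and let $U$ consist of the ancestors that are not parents. For each state $y$ of the ancestors with positive probability, containing the parent state $d$:

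- let $a_y$ be the distribution of $X$ conditional on the $U$-part of $y$ in the table $\nu(q(U\mid d),s_X(\cdot\mid d))$;
- let $F_y$ be the cumulative distribution function of $\omega$ conditional on $y$;
- if $y$ has occurred, draw $X$ uniformly from $T_{a_y}(F_y(\omega))$, using fresh randomness.

The rule assigns to the network the resulting distribution of its variables.

Conditional on $y$, the variable $\omega$ has a density, so $F_y(\omega)$ is uniform and $X$ has distribution $a_y$. Consequently
$$q(U,X\mid d)=\nu\big(q(U\mid d),s_X(\cdot\mid d)\big), \tag{5}$$
and in particular the specification is satisfied. The recipe for $X$ depends only on the subnetwork formed by $X$ and its ancestors. So the order of generation is immaterial, and causal irrelevance holds.

Note also that, conditional on $\omega$ and a state $w$ of the non-sinks, the sinks are independent and uniform on sets that increase with $\omega$. Hence
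$$\text{the distribution of the sinks conditional on } w \text{ is nested.} \tag{6}$$

This is not the Bayesian network rule. By (4), it gives two root events of probability $1/3$ a joint probability of $1/6$.

⁴ Thus $\nu$ applies the classical comonotone coupling of Hoeffding and Fréchet to the level sets of the marginals.

### 5.2 Balanced Tables

Call a table *balanced* if it is a positive multiple of some $\kappa(a,b)$. Write $f(\theta,\eta)$ for the upper left entry of $\kappa((\theta,1-\theta),(\eta,1-\eta))$. By renaming, $f$ is symmetric, and columns of a balanced table with equal sums are equal. In particular $f(\theta,1/2)=\theta/2$.

Let $\Gamma$ be the set of $\rho>0$ such that every balanced $2\times2$ table with column sums in the ratio $1:\rho$ has proportional columns.

**PROPERTIES OF BALANCED TABLES**⁵

*Let $N$ satisfy renaming, separation and obstinacy. Then:*

*(i) every non-zero submatrix of a balanced table is balanced;*

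*(ii) if $\kappa$ agrees with the product coupling on all $2\times2$ problems then it is the product coupling, and likewise for $\nu$.*

*If $N$ also satisfies continuity, then:*

*(iii) $f$ is non-decreasing in each argument;*

*(iv) either $\Gamma=\{1\}$ or $\Gamma=(0,\infty)$.*

**Proof.** For (i), add constraints fixing all entries outside the submatrix at their selected values. By obstinacy the selection is unchanged. What remains is the problem of filling the submatrix with given row and column sums, and separation gives the result.

For (ii), use (i). In the product case all $2\times2$ minors of $\kappa(a,b)$ vanish, so it equals $a\otimes b$. In the nested case, suppose $(i,j')$ and $(i',j)$ belong to a level set of $\kappa(a,b)$, with $i\ne i'$ and $j\ne j'$. The submatrix on these rows and columns is a multiple of a nested table, so $(i,j)$ belongs to that level set too. Hence every level set is a box.

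For (iii), the cases $\eta=0,1$ are trivial, so fix $0<\eta<1$ and $n\ge2$. Consider the balanced table with two rows, $n$ columns of sum $\eta$, a last column of sum $1-\eta$, and first row sum $\tau$. Its first $n$ columns are equal. Its last two columns form a balanced table of total mass 1, whose first row sum $\theta$ depends continuously on $\tau$ and satisfies
$$\tau=\theta+(n-1)f(\theta,\eta).$$
So $\tau\mapsto\theta$ is continuous and injective, and takes the values 0 and 1 at the two ends of its domain. It is therefore an increasing bijection onto $[0,1]$, and the right-hand side increases with $\theta$. Dividing by $n-1$ and letting $n\to\infty$ shows that $f(\cdot,\eta)$ is non-decreasing. Symmetry deals with the other argument.

For (iv), note that $\Gamma$ contains 1 and is closed under reciprocals by renaming, and is closed in $(0,\infty)$ by continuity. I claim it is also closed under products and square roots. Call the fraction of a column's sum that lies in the first row its *share*.

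Let $\rho,\sigma\in\Gamma$. Take the balanced $2\times3$ table with column sums $1,\rho,\rho\sigma$ and an arbitrary fraction $\theta$ of its mass in the first row. By (i) adjacent columns have equal shares, so all three shares are $\theta$. The outer columns form a balanced table, and as $\theta$ was arbitrary, $\rho\sigma\in\Gamma$.

Now let $\sigma^2\in\Gamma$, and take column sums $1,\sigma,\sigma^2$ instead. The shares have the form $x,y,x$. The first two columns and the last two columns form balanced tables which, once normalised, have the same column sums $(\eta,1-\eta)$. In a balanced table with these column sums and first row sum $t$, the shares are
$$f(t,\eta)/\eta\quad\text{and}\quad f(t,1-\eta)/(1-\eta).$$
Both are non-decreasing in $t$ by (iii). So one of the pairs $(x,y)$ and $(y,x)$ is at least the other in both coordinates, which forces $x=y=\theta$. Hence $\sigma\in\Gamma$.

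Thus $\log\Gamma$ is a closed subgroup of the real line which is closed under halving. It is either $\{0\}$ or the whole line. ∎

⁵ Property (i) is the consistency condition studied for assignment rules; see [Moulin 2017]. The replication argument for (iii) is adapted from [Young 1987].

### 5.3 The Two Possibilities

The *maximin* process lists the probabilities of the states in increasing order, and selects the member of $K$ whose list is lexicographically greatest.⁶

**TWO RULES**

*Let $N$ satisfy renaming, separation, obstinacy and continuity. Then $N$ generates a rule if and only if its coupling is either the product coupling or $\nu$. In the first case it generates the Bayesian network rule, and in the second the nested rule. Maximum entropy is an instance of the first case and maximin of the second.*

**Proof.** Suppose first that $N$ generates a rule. If $\Gamma=(0,\infty)$, then $\kappa$ is the product on $2\times2$ problems, and so on all problems.

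Otherwise $\Gamma=\{1\}$. Fix $\theta\le1/2$, and let $\Theta$ be the first coordinate of the hidden parameter for $(\theta,1-\theta)$. Apply part (ii) of the hidden parameter lemma with $b$ constantly equal to $(\eta,1-\eta)$, for each rational $\eta\in[0,1]$. By continuity, almost surely $f(\Theta,\eta)=\Theta\eta$ for all $\eta$. If $0<\Theta<1$, this and the symmetry of $f$ mean that $(1-\Theta)/\Theta\in\Gamma$. So almost surely $\Theta\in\{0,1/2,1\}$, and
$$f(\theta,\theta)=E\Theta^2\ge\tfrac12E\Theta=\theta/2 .$$
For $\theta\le\eta\le1/2$, monotonicity now gives
$$\theta/2\le f(\theta,\theta)\le f(\theta,\eta)\le f(\theta,1/2)=\theta/2 .$$
By (4), $\kappa$ agrees with $\nu$ on $2\times2$ problems, and so on all problems.

Conversely, suppose $\kappa$ is one of the two couplings. Let $q=N(\Pi(a_1,\dots,a_k))$ with $k\ge2$. For any $i$, add the constraint that the joint marginal of the coordinates other than $i$ be that of $q$. By obstinacy, $q$ is the $\kappa$-coupling of $a_i$ with this marginal. In the product case each coordinate is then independent of the rest, so $q=a_1\otimes\dots\otimes a_k$. In the nested case, a member of a level set of $q$ stays in that set when its $i$th coordinate is replaced by that of another member. As this holds for each $i$, the level set is a box, and $q=\nu(a_1,\dots,a_k)$.

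Let $R$ be the Bayesian network rule or the nested rule, as appropriate. Both satisfy causal irrelevance. The condition in localisation (i) is immediate for the former, and is (5) for the latter. For localisation (ii), the distribution of the sinks conditional on $w$ is respectively a product or, by (6), nested. By the previous paragraph it is what $N$ selects given only its one-variable marginals. It belongs to the smaller set $K_w$, so by obstinacy it is $N(K_w)$. Hence $N$ generates $R$.

It remains to check maximin. An optimum exists, by successive maximisation over compact sets. Suppose two distinct optima had the same sorted list. At their midpoint the sum of the $j$ smallest entries is at least as large for every $j$, by concavity. The midpoint has a different sorted list, since its Euclidean norm is smaller. So it is strictly better, and the optimum is unique.

Renaming and obstinacy follow at once. Separation holds because the comparison of two sorted lists is unaffected by scaling both or by inserting the same entries into both. In the problem (4) the smallest entry is at most $\theta/2$, and only the displayed table attains this value. By part (ii) of the properties of balanced tables the coupling of maximin is $\nu$, which is continuous. ∎

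The first case includes Williamson's theorem. The second shows that smoothness cannot be replaced by continuity in §4. Under maximin, two binary roots with distribution $(\theta,1-\theta)$ agree with probability $\max(\theta,1-\theta)$, which has a corner at $1/2$.

**RÉNYI ENTROPIES**

*If $0<\alpha<\infty$ and $\alpha\ne1$, then $N_\alpha$ generates no rule.*

**Proof.** Take both marginals to be $(1/3,2/3)$. A positive table $q$ can be optimal only if
$$q_{11}^{\alpha-1}-q_{12}^{\alpha-1}-q_{21}^{\alpha-1}+q_{22}^{\alpha-1}=0 .$$
The product table has entries proportional to $1,2,2,4$, for which this requires $(1-2^{\alpha-1})^2=0$. The nested table has entries proportional to $1,1,1,3$, for which it requires $3^{\alpha-1}=1$. Both fail, so the coupling of $N_\alpha$ is neither of those permitted. ∎

⁶ This process is studied in [Hawes 2007].

## 6 ONE VARIABLE AT A TIME

So far the agent has imposed all the causal constraints at once. The inductive proof in [Williamson 2001], like the method of [Lukasiewicz 2000], suggests a different procedure. She takes the variables in an order that puts parents first. At each step she applies $N$ subject to her previous beliefs and the specification of the new variable.

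Suppose that on every network the outcome is the same for all such orders. This defines a rule. The rule satisfies causal irrelevance, since any ancestral set can be taken first. If $N$ satisfies renaming, the rule also satisfies

- **indifference:** if $X$ is a sink of $B$, and $w,w'$ are states of the other variables that agree on the parents of $X$ and have equal probability under $q=R(B)$, then $q(w,x)=q(w',x)$ for all $x$.

For $X$ can be taken last, and exchanging $w$ with $w'$ preserves the constraints at that step. Here we can do without separation, smoothness, continuity and obstinacy.⁷

**BAYESIAN NETWORKS FROM INDIFFERENCE**

*The Bayesian network rule is the only rule that satisfies causal irrelevance and indifference.*

**Proof.** It clearly satisfies both. Let $R$ be any rule that does, let $X$ be a sink of $B$, and put $q=R(B)$. Let the other variables have $m$ states, and fix $\varepsilon>0$.

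Add a variable $Y$ whose parents are all the variables other than $X$. Specify it so that each state $w$ is split into $\lfloor q(w)/\varepsilon\rfloor$ pieces $(w,y)$ of probability $\varepsilon$ and a remainder of probability less than $\varepsilon$. By causal irrelevance, the function assigned to the enlarged network has marginal $q$.

Fix a value $x$ and a parent state $d$. As $X$ is still a sink, indifference gives $x$ the same conditional probability $t$ on all the pieces of probability $\varepsilon$ that agree with $d$. (If there are none, put $t=0$.) So for every $w$ containing $d$,
$$|q(w,x)-t\,q(w)|\le\varepsilon .$$
Summing over these $w$ gives $q(d)\,|s_X(x\mid d)-t|\le m\varepsilon$. Since $q(w)\le q(d)$,
$$|q(w,x)-q(w)s_X(x\mid d)|\le(m+1)\varepsilon .$$
Let $\varepsilon\to0$ and use induction on the number of variables. ∎

In particular, sequential maximisation of any continuous, symmetric, strictly concave entropy either depends on the order for some network, or always yields the Bayesian network.

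⁷ Splitting states into equiprobable pieces is an old device. It is used to characterise the independence copula in [Durante et al. 2009] and product measures in [Bloch & Fritz 2026]. What is added here is that a new effect can perform the splitting, so that causal irrelevance supplies the invariance those authors assume.

## 7 CONCLUSION

The Bayesian network distribution can be justified without first choosing a measure of entropy. If a process satisfies renaming and separation and respects causal irrelevance on all finite networks, then smoothness forces it to yield the Bayesian network. With obstinacy and continuity in place of smoothness, the nested rule is the sole alternative. If the process is applied sequentially and the order does not matter, renaming suffices.

These arguments use causal irrelevance as a principle covering all networks, including ones larger than the agent's own. I have not classified the rules generated, in the sense of §2.2, by processes that violate separation, or by processes that satisfy neither smoothness nor both obstinacy and continuity.

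## BIBLIOGRAPHY

[Bloch & Fritz 2026] V. Bloch & T. Fritz: 'Naturality characterizes product measures and relative product measures', arXiv:2609.15909.

[de Finetti 1937] B. de Finetti: 'La prévision: ses lois logiques, ses sources subjectives', *Annales de l'Institut Henri Poincaré* 7, 1–68.

[Durante et al. 2009] F. Durante, P. Sarkoci & C. Sempi: 'Shuffles of copulas', *Journal of Mathematical Analysis and Applications* 352, 914–921.

[Hawes 2007] P. Hawes: *Investigation of Properties of Some Inference Processes*, doctoral thesis, University of Manchester.

[Hewitt & Savage 1955] E. Hewitt & L. J. Savage: 'Symmetric measures on Cartesian products', *Transactions of the American Mathematical Society* 80, 470–501.

[Hunter 1989] D. Hunter: 'Causality and maximum entropy updating', *International Journal of Approximate Reasoning* 3.

[Janzing 2021] D. Janzing: 'Causal versions of maximum entropy and principle of insufficient reason', arXiv:2102.03906.

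[Jizba & Korbel 2026] P. Jizba & J. Korbel: 'System independence and non-product models in maximum-entropy inference', arXiv:2612.12117.

[Lukasiewicz 2000] T. Lukasiewicz: 'Credal networks under maximum entropy', *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.3873.

[Moulin 2017] H. Moulin: 'Consistent bilateral assignment', *Mathematical Social Sciences* 90.

[Paris 1994] J. B. Paris: *The Uncertain Reasoner's Companion*, Cambridge University Press.

[Paris & Vencovská 1990] J. B. Paris & A. Vencovská: 'A note on the inevitability of maximum entropy', *International Journal of Approximate Reasoning* 4, 183–223.

[Shore & Johnson 1980] J. E. Shore & R. W. Johnson: 'Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy', *IEEE Transactions on Information Theory* 26, 26–37.

[Uffink 1995] J. Uffink: 'Can the maximum entropy principle be explained as a consistency requirement?', *Studies in History and Philosophy of Modern Physics* 26, 223–261.

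[Williamson 2001] J. Williamson: 'Foundations for Bayesian networks', in D. Corfield & J. Williamson (eds), *Foundations of Bayesianism*, Kluwer.

[Young 1987] H. P. Young: 'On dividing an amount according to individual claims or liabilities', *Mathematics of Operations Research* 12, 398–414.
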